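# THE COST OF BUBBLING IN OPTIMAL CONTROL OF AN ELLIPTIC EQUATION WITH CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $-\Delta y=y^{\frac{N+2}{N-2}}+u$, $N\ge3$, with nonnegative controls bounded in $L^s$. All nonnegative $H^1$ solutions are admitted as states, with no bound on their energy. We prove that the equation always passes to the limit in the interior if and only if $s>\frac{N+2}{4}$. At the endpoint a defect measure can appear, and we find the sharp lower bound for its cost. For controls acting away from the boundary, optimal pairs exist for the whole class of lower semicontinuous costs that are convex and $L^s$-coercive in the control if and only if $s\ge\frac N2$.

**Key words and phrases:** Critical exponent, multistate system, defect measure, Harnack inequality, relaxation.

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded smooth domain and let $\omega\subset\Omega$ be open and nonempty. The state equation is

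$$\begin{cases}-\Delta y=y^p+u&\text{in }\Omega,\\ y|_{\partial\Omega}=0,\end{cases}\qquad p=\frac{N+2}{N-2}.\tag{1.1}$$

Wang [22] considered small bounded controls $u\ge0$, took the minimal positive solution as the state, and derived necessary conditions for an optimal pair assumed to exist. Equation (1.1) has other positive solutions [20], and it is among these that the critical exponent destroys compactness. Here we admit all of them.

We call $(y,u)$ *feasible* if it solves (1.1), $0\le y\in H_0^1(\Omega)$, $0\le u\in L^1(\Omega)$, and $u=0$ outside $\omega$. Fix $1<s<\infty$ and consider the cost

$$L(y,u)=G(y)+H(u)\tag{1.2}$$

under the following hypothesis.

$(\mathbf H)$ The functional $G:L^p(\Omega)\to[0,\infty]$ is lower semicontinuous. The functional $H:L^s(\Omega)\to[0,\infty]$ is convex and lower semicontinuous, and $H(u)\to\infty$ as $\|u\|_s\to\infty$. The set $Q\subset L^p(\Omega)$ is closed.

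A feasible pair is *admissible* if $u\in L^s(\Omega)$ and $y\in Q$. The problem is

$$(\mathbf P)\qquad\text{minimize }L(y,u)\text{ over all admissible pairs.}$$

A minimizing sequence need not be bounded in $H^1$. Its limit may therefore only solve $-\Delta y=y^p+u+\mu$, with a measure $\mu\ge0$ produced by an unbounded number of bubbles. Put

$$q=\frac{N+2}{4},\qquad \kappa=\Big(\frac N2\int_0^{1/2}\theta^{\frac{N-2}2}(1-2\theta)^p\,d\theta\Big)^{1-q}.\tag{1.3}$$

Our main result, Theorem 4.1, states that for feasible pairs with $y_n\to y$ in $L^1_{loc}$ and $u_n\rightharpoonup u$ in $L^q$,

$$\liminf_{n\to\infty}\int_\Omega u_n^q\ \ge\ \int_\Omega u^q+\kappa\int_\Omega y^q\,d\mu .\tag{1.4}$$

Both the exponent and the constant are sharp. Together with the results of §5, that theorem gives the following picture for controls bounded in $L^s$.

| Exponent | Dimensions when $s=2$ | Limit of the states inside $\Omega$ |
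|---|---|---|
| $s\ge N/2$ | $3,4$ | a solution of locally finite energy |
| $q<s<N/2$ | $5$ | a solution, possibly of infinite energy |
| $s=q$ | $6$ | may have a defect $\mu$, at the cost (1.4) |
| $s<q$ | $\ge7$ | may have a defect $\mu$ at no cost |

When $\bar\omega\subset\Omega$, we deduce that $s\ge N/2$ is the exact condition for (H) to guarantee an optimal pair (Theorem 5.1). For any $\omega$, we compute the least cost of approaching in $L^1$ a state $y$ whose control $g$ is bounded and continuous (Theorem 5.2). For $s=2$ it equals $\int g^2$ if $N\le5$, zero if $N\ge7$, and

$$\int_\Omega\big(g^2-(g-40y^2)_+^2\big)\qquad\text{if }N=6.$$

Sign-changing controls and concentration at $\partial\Omega$ are not treated.

The control of equations with several states goes back to Lions [17] and Bonnans and Casas [3]; see also [23]. Optimal pairs were obtained for an exponential nonlinearity in [6], and for $-\Delta y+d(y)=u$ with $d'$ bounded below in [21]. Neither result covers (1.1).

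Rey [18] constructed solutions of (1.1) that blow up at isolated points. Struwe's decomposition [19] and its sharp quantitative form [11] assume bounded energy, in which case $\mu=0$ automatically. Without an energy bound, the basic estimate is Schoen's Harnack inequality for $u=0$ (see [16]). Our main tool is an extension of it to nonnegative $u\in L^q$ (Theorem 3.1). The exponent $q=p'$ also occurs in the solvability criterion of Baras and Pierre [1], and the last term of (1.4) is an analogue of the "strange term" of Cioranescu and Murat [8].

## 2 ESTIMATES AWAY FROM CONCENTRATION

Put $a=\frac{N-2}2$ and $2^*=p+1$. Then

$$N=2a+2=2q+a,\qquad (p-1)q=p,\qquad \tfrac{2N}{N+2}<q<\tfrac N2,\qquad q\ge\tfrac54 .$$

We write $[g]_B$ for the mean of $g$ on $B$, $cB$ for the concentric dilate of a ball, $\Gamma$ for the fundamental solution of $-\Delta$, and $Ig=\Gamma*g$. In this section constants depend only on $N$.

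A *pair in an open set $D$* consists of $0\le y\in H^1_{loc}(D)$ and $0\le u\in L^q_{loc}(D)$ with $-\Delta y=y^p+u$. Superharmonic functions are always taken lower semicontinuous. Define

$$\Theta(x,r)=r^{-a}\int_{B_r(x)}y^p,\qquad W(x,r,R)=\sup_{r<\rho\le R}\Big(\rho^{-a}\int_{B_\rho(x)}u^q\Big)^{1/q}.$$

*Rescaling at $B_r(x)$* means passing to the pair $(r^ay(x+r\,\cdot),\,r^{a+2}u(x+r\,\cdot))$. This preserves $\Theta$ and multiplies $W$, like $y$, by $r^a$.

**Lemma 2.1** *Let $(y,u)$ be a pair in $D$. If $B_{2R}(x)\subset D$, then*

$$\int_{B_R(x)}(y^p+u)\le CR^{2a}[y]_{B_R(x)},\qquad [y]_{B_R(x)}\le C_*R^{-a},\qquad \Theta(x,R)\le C.\tag{2.1}$$

*If $O$ is open and $B_{10R}(x)\subset D$ for all $x\in O$, then for $\beta>0$*

$$\int_{\{x\in O:\,W(x,0,R)>\beta\}}y^p\le C\beta^{-q}\int_Du^q.\tag{2.2}$$

**Proof:** Test the equation with a cutoff and use $[y]_{B_{2R}(x)}\le[y]_{B_R(x)}$. This gives the first inequality, and Jensen's inequality then gives the other two.

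Each point of the set in (2.2) is the center of a ball $B_\rho$ with $\rho\le R$ and $\int_{B_\rho}u^q>\beta^q\rho^a$. Apply Vitali's covering lemma and the bound $\int_{5B_\rho}y^p\le C\rho^a$. ∎

By (2.1), every sequence of pairs has a subsequence with $y_n\to y$ in $L^1_{loc}$, where $y$ is superharmonic. On a connected set, $y>0$ or $y\equiv0$. If $y>\beta$ on a compact set, then $y_n>\beta$ there for large $n$. Indeed, $y_n(x)\ge[y_n]_{B_\rho(x)}\to[y]_{B_\rho(x)}$ uniformly, and the last mean increases to $y(x)$ as $\rho\downarrow0$.

Fix a large integer $\ell$ and an exponent $t\in(p,2^*]$ such that

$$\frac1\sigma:=\Big(1-\frac2\ell\Big)\frac1p+\frac2\ell<\frac1t+\frac1N .\tag{2.3}$$

The next lemma is a form of the Fefferman–Phong inequality [12] and of the exponential bounds in [13]. We include a proof, which uses ideas from [9] and [15].

**Lemma 2.2** *There is $e_0>0$ with the following property. Let $F\ge0$ vanish outside $B_2$ and satisfy $\int_{B_\rho(x)}F\le e^q\rho^a$ for all balls, where $e\le e_0$. Then $Tg=I(F^{1/q}g)$ has norm at most $\frac12$ on $L^\tau$ for $t\le\tau\le2^*$, and*

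$$\sum_{j\ge0}T^j1(x)\le\exp\Big(C\int_0^\infty\Big(\rho^{-a}\int_{B_\rho(x)}F\Big)^{1/q}\frac{d\rho}\rho\Big).\tag{2.4}$$

**Proof:** Let $V=(\mathcal MF)^{1/q}\ge F^{1/q}$, where $\mathcal M$ is the maximal operator. Split $F$ into its parts inside and outside $B_{2\rho}(x)$, and apply Kolmogorov's inequality to the first. For $1\le r<q$ this gives

$$[V^r]_{B_\rho(x)}^{1/r}\le C_r\sup_{\rho'\ge\rho}[F]_{B_{\rho'}(x)}^{1/q}\le C_r\min\{V(x),e\rho^{-2}\}.\tag{2.5}$$

Put $h=IV$. We have $Ig(x)=\frac1N\int_0^\infty\rho\,[g]_{B_\rho(x)}d\rho$ and $|\nabla h(x)|\le C\int_0^\infty[V]_{B_\rho(x)}d\rho$. Hence

$$|\nabla h|^2\le CeV,\qquad I(V^r)\le C_r\,e\,V^{r-1}\quad(1<r<q).$$

For $0\le g\in C_c^\infty$, the maximum principle gives $(Ig)^r\le rI(g(Ig)^{r-1})$. Therefore

$$\int(VIg)^r\le r\int g(Ig)^{r-1}I(V^r)\le C_re\int g\,(VIg)^{r-1}.$$

The left side is finite, since $V=O(|x|^{-N/q})$ at infinity. Thus $\|VIg\|_r\le C_re\|g\|_r$, uniformly for $r$ in compact subsets of $(1,q)$. Duality gives the first assertion.

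Let $h_\delta,V_\delta$ be mollifications. Jensen's inequality gives $|\nabla h_\delta|^2\le CeV_\delta$. So for small $e_0$, the function $\phi_\delta=\exp(2h_\delta)\ge1$ satisfies $-\Delta\phi_\delta\ge V_\delta\phi_\delta$, whence $\phi_\delta\ge1+I(V_\delta\phi_\delta)$. Fatou's lemma and iteration give $\sum T^j1\le\exp(2h)$.

Finally, the supremum in (2.5) is at most $C\int_\rho^\infty[F]^{1/q}_{B_{\rho'}(x)}d\rho'/\rho'$. Inserting this in the formula for $h$ yields (2.4). ∎

A small number $\epsilon=\epsilon(N)>0$ will be fixed in the next proof. Call $B_r(x)$ *heavy* if $\Theta(x,r)\ge\epsilon$. Call $(x,r,R)$ a *heavy triple* if moreover $R\ge r$ and $\bar B_{2R}(x)\subset D$. Since $\Theta(x,r)\le C\|y\|^p_{L^{2^*}(B_r(x))}$, the heavy balls of a given pair in a compact set have radii bounded below.

In §3 we shall prove that

$$[y]_{B_R(x)}\le A\big(r^aR^{-2a}+W(x,r,2R)\big)\quad\text{for all heavy triples.}\tag{2.6}$$

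For now we assume (2.6) and keep track of $A$.

Let $(y,u)$ be a pair in $B_{50}$ with $u\in L^q(B_{50})$. Among the heavy balls with center in $B_2$ and radius at most $1$, choose finitely many disjoint ones $B^i=B_{r_i}(x_i)$ such that the $5B^i$ cover all of them. Put

$$\gamma=\tfrac1{10},\qquad W_i=W(x_i,r_i,2),\qquad S=A^\gamma\sum_ir_i^a(1+AW_i)^\gamma .$$

**Lemma 2.3** *Suppose that (2.6) holds with $A\ge1$ and that $B_2$ is not heavy.*

*(a) If $v\ge0$ is a classical solution of $-\Delta v=v^p$ in $B_2$ with $v^p\le\epsilon$, then*

$$\int_{B_1}|y-v|^p\le C\big(\|y-v\|_{L^1(B_2)}+\|u\|_{L^q(B_2)}\big)^p+CS.$$

*(b) Let $\Lambda\ge49$ and $X=\{x\in B_1:\Theta(x,r)\le\epsilon\Lambda^{-q}\text{ for all }r\le7\}$. There is $w_0\ge 0$ with $\|w_0\|_{L^t(B_1)}\le C(1+\|u\|_{L^q(B_2)})$ such that*

$$\int_{B_1\cap\{y>w_0\}}y^p\le C\Lambda^\gamma S,\qquad\int_{X\cap\{y>w_0\}}y^p\le C\Lambda^{\gamma-1}S.$$

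*(c) For $M>0$, let $E^M$ be the union of the $B^i$ with $AW_i<M$. Then*

$$S\le CA^\gamma(1+M)^\gamma\Big(\int_{E^M}y^p+M^{-q}A^q\int_{B_{50}}u^q\Big).$$

**Proof:** We treat (a) and (b) together, taking $\Lambda=49$ in (a) and $v=0$ in (b).

*Step 1: a small potential.* Let $f=\max(y,v)^p1_{B_2}$. By (2.1), $\int_{6B^i}f\le Cr_i^a$. By Fubini's theorem we can choose $\theta_i\in[5,6]$ so that $d_i(x)=\operatorname{dist}(x,\partial(\theta_iB^i))$ satisfies

$$\int_{6B^i}f\,(r_i/d_i)^\gamma\le Cr_i^a.\tag{2.7}$$

Put $E=\bigcup\theta_iB^i$. If $x\in\theta_iB^i$, then $\Theta(x,7r_i)\ge7^{-a}\epsilon$, so $X\cap E=\emptyset$. Define

$$F=p^q\big(f1_{B_2\setminus E}+\Lambda^qy^p1_X\big).$$

A ball of radius $\rho\le\frac12$ that meets $B_2\setminus E$ at $x$ lies in $B_{2\rho}(x)$, which is not heavy. For larger balls we use that $B_2$ is not heavy. The same reasoning applies to $X$. Hence

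$$\int_{B_\rho(z)}F\le C\epsilon\min(\rho,1)^a\quad\text{for all }z,\rho,\tag{2.8}$$

with $C$ independent of $\epsilon$. So Lemma 2.2 applies if $\epsilon$ is small. Put $\phi=\sum_{j\ge0}T^j1$.

*Step 2: the size of $\phi$ on $E$.* Let $x\in\theta_iB^i$. Then $\int_{B_\rho(x)}F=0$ for $\rho\le d_i(x)$. For $r_i\le\rho\le\frac17$, apply (2.1) and (2.6) to $B_{7\rho}(x_i)\supset B_\rho(x)$. This gives

$$\rho^{-a}\int_{B_\rho(x)}F\le C\Lambda^q\big(A(r_i/\rho)^a+(1+AW_i)\rho^a\big).$$

Take the minimum of this bound and (2.8). The integral in (2.4) is then at most

$$C\epsilon^{1/q}\log\big(6\Lambda A(1+AW_i)\,r_i/d_i(x)\big)+C_\epsilon,$$

with $C$ independent of $\epsilon$. We now fix $\epsilon$ so small that (2.4) yields $\phi(x)\le C\big(\Lambda A(1+AW_i)r_i/d_i(x)\big)^\gamma$. By (2.7),

$$\int_Ef\phi\le C\Lambda^\gamma S.\tag{2.9}$$

*Step 3: comparison.* Let $w=|y-v|$. Kato's inequality gives $-\Delta w\le F^{1/q}w+f1_E+u$ in $B_2$. Take $\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$, and put $\tilde w=\zeta^\ell w$. We have

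$$-\Delta\tilde w=-\zeta^\ell\Delta w-2\operatorname{div}(w\nabla\zeta^\ell)+w\Delta\zeta^\ell .$$

Convolving with $\Gamma$, we obtain in $B_2$

$$\tilde w\le T\tilde w+I(f1_E)+g_0,\qquad g_0=I(u1_{B_2})+C|x|^{1-N}*(\zeta^{\ell-2}w).\tag{2.10}$$

By (2.3) and the inequalities of Young and Hölder,

$$\|g_0\|_{L^t(B_2)}\le C\|u\|_{L^q(B_2)}+C\|\tilde w\|_p^{1-2/\ell}\|w\|_{L^1(B_2)}^{2/\ell}.\tag{2.11}$$

Since $\tilde w\in L^t$, we have $T^j\tilde w\to0$. Iterating (2.10) gives $\tilde w\le\frac12w_0+w_1$, where

$$w_0=2\sum_{j\ge0}T^jg_0,\qquad w_1=\sum_{j\ge0}T^jI(f1_E).$$

Here $\|w_0\|_{L^t(B_2)}\le4\|g_0\|_{L^t(B_2)}$. The symmetry of $\Gamma$ gives $\int F^{1/q}w_1\le\int_Ef\phi$.

On $\{\tilde w>w_0\}$ we have $\tilde w\le2w_1$, and hence $\tilde w^p\le f1_E+2F^{1/q}w_1$. If $v=0$, then on $X\cap\{y>w_0\}$ we have $\Lambda y^p\le2F^{1/q}w_1$. With (2.9), this proves (b). It also gives $\|\tilde w\|_p^p\le C\|g_0\|_{L^t(B_2)}^p+C\Lambda^\gamma S$. Absorbing $\|\tilde w\|_p$ from (2.11) proves (a).

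*Step 4: counting.* On $B^i$ we have $W(\cdot,0,4)\ge2^{-a/q}W_i$. The balls are disjoint and $\epsilon r_i^a\le\int_{B^i}y^p$. So (2.2) gives

$$\sum_{W_i\ge\beta}r_i^a\le C\beta^{-q}\int_{B_{50}}u^q.$$

Summing over $\beta=2^jM/A$, $j\ge0$, proves (c). ∎

**Corollary 2.1** *Let $(y_n,u_n)$ satisfy the hypotheses of Lemma 2.3 with constants $A_n$. Suppose that $S_n\to0$, that $u_n$ is bounded in $L^q(B_2)$, and that $y_n\to y$ in $L^1(B_2)$. Then $y_n\to y$ in $L^p(B_1)$ and $y\in H^1_{loc}(B_1)$.*

**Proof:** By (b), $y_n^p$ is uniformly integrable on $B_1$ and $y\in L^t(B_1)$. So $y_n\to y$ in $L^p(B_1)$, and $-\Delta y=y^p+u$ there with $u\in L^q$.

By (2.8) and (2.9), Lemma 2.2 applies to $F=y^p1_{B_1}$. Suppose $y\in L^{t_1}_{loc}(B_1)$, where $t\le t_1\le t_2\le2^*$ and $\frac1{t_1}-\frac1{t_2}<\frac1N$. For $0\le\zeta\in C_c^\infty(B_1)$ we get, as in (2.10), $\zeta y\le T(\zeta y)+g_0$ with $g_0\in L^{t_2}(B_2)$. Hence $\zeta y\le\sum T^jg_0\in L^{t_2}(B_2)$. After finitely many steps $y\in L^{2^*}_{loc}$, and the equation gives $y\in H^1_{loc}$. ∎

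## 3 A HARNACK INEQUALITY WITH CONTROL

The *bubbles* are the functions $U_{\xi,\lambda}=\lambda^{-a}U((\cdot-\xi)/\lambda)$, where $U=(N(N-2))^{a/2}(1+|x|^2)^{-a}$. Put

$$m=\int U^p,\qquad Z=aU+x\cdot\nabla U=aU\,\frac{1-|x|^2}{1+|x|^2}.$$

Then $\int U_{\xi,\lambda}^p=m\lambda^a$ and $-\Delta Z=pU^{p-1}Z$. At infinity, $Z=-am\Gamma\,(1+O(|x|^{-2}))$. The substitution $\theta=|x|^2/(1+|x|^2)$ turns $U^pdx$ into $\frac N2m\,\theta^ad\theta$. So (1.3) is equivalent to

$$\kappa m=\big(am/\|Z^+\|_p\big)^q.\tag{3.1}$$

We use the following known results.

**Theorem A** *(i) [4] An $H^1_{loc}$ solution $y\geq0$ of $-\Delta y=y^p+u$ with bounded $u$ is $C^1$. If $u=0$, it is classical.*

*(ii) [5] Every positive classical solution of $-\Delta Y=Y^p$ in $\mathbb R^N$ is a bubble.*

*(iii) (Schoen; see [16]) A positive classical solution of $-\Delta Y=Y^p$ in $B_{3R}$ satisfies $\sup_{B_R}Y\cdot\inf_{B_{2R}}Y\le C(N)R^{-2a}$.*

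*(iv) [2] The solutions of $-\Delta w=pU^{p-1}w$ in $D^{1,2}(\mathbb R^N)$ are spanned by $Z,\partial_1U,\dots,\partial_NU$.*

**Lemma 3.1** *Let $w\in L^1_{loc}(\mathbb R^N)$ solve $-\Delta w=pU^{p-1}w+g$ with $0\le g\in L^q_{loc}$.*

*(a) If $\liminf_{|x|\to\infty}w\ge\beta>0$, then $\int_{B_1}g^q\ge\kappa m\beta^q$.*

*(b) If $g=0$ and $\sup_{\rho\ge1}[|w|]_{B_\rho}<\infty$, then $w$ is a combination of $Z,\partial_1U,\dots,\partial_NU$.*

**Proof:** Let $\bar w(\rho)$ be the spherical mean of $w$. For large $\rho$, Green's formula gives

$$\Big(\frac{\bar w}{-Z}\Big)'=\frac{\int_{B_\rho}gZ}{|\partial B_\rho|\,Z^2}=\frac{1+O(\rho^{-2})}{(am)^2}\Big(\frac1\Gamma\Big)'\int_{B_\rho}gZ.\tag{3.2}$$

Since $\int_{B_\rho}gZ\le\int gZ^+$, integration yields $am\beta\le\int gZ^+$. Hölder's inequality and (3.1) prove (a).

In (b), interior estimates on $B_{|x|/2}(x)$ show that $w$ is bounded. So $w=c+I(pU^{p-1}w)$, and $w\to c$ at infinity. Part (a), applied to $\pm w$, gives $c=0$. Iterating the integral identity gives $w=O(|x|^{2-N})$. Hence $w\in D^{1,2}$, and Theorem A(iv) applies. ∎

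Let $D$ be connected and open. Let $(y_n,u_n)$ be pairs in sets $D_n$ which eventually contain each compact subset of $D$, and let them satisfy (2.6) with constants $A_n\ge1$. We call the sequence *tame* if $y_n\to Y\not\equiv0$ in $L^1_{loc}(D)$ and the following hold for each compact $K\subset D$.

(T1) $A_n\|u_n\|_{L^q(K)}\to0$, and $A_n^2\|u_n\|_{L^q(K)}$ is bounded.

(T2) For each $c>0$ there is $r_*>0$ such that, for large $n$, every heavy ball with center in $K$ and radius $r\le r_*$ satisfies $A_nr^a\le c$.

**Lemma 3.2** *For a tame sequence, $Y$ is a positive classical solution of $-\Delta Y=Y^p$, and $y_n\to Y$ in $L^p_{loc}$. Let $v_n\ge0$ be locally uniformly bounded classical solutions of this equation, and let $0<\delta_n\to0$. Suppose that*

$$\|y_n-v_n\|_{L^1(K)}+A_n\|u_n\|_{L^q(K)}=O(\delta_n)$$

*for every compact $K$. Then $\int_K|y_n-v_n|^p=o(\delta_n)$ for every compact $K$.*

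**Proof:** Let $\bar B_{3R}(x_0)\subset D$. There is $c_0>0$ with $[y_n]_{B_R(x)}\ge2c_0$ for $x\in B_R(x_0)$ and large $n$. By (T2) and (2.6), there is $r_*$ such that every heavy ball with $x\in B_R(x_0)$ and $r\le r_*$ satisfies $A_nW_n(x,r,2R)\ge c_0$.

Fix $\rho\le\min(r_*/2,R/50)$ so small that $(\rho^av_n)^p\le\epsilon$ on $B_R(x_0)$. By (T1), $A_nW_n(x,\rho,2R)\to0$ uniformly in $x$. So for large $n$ all these heavy balls satisfy $r<\rho$ and $A_nW_n(x,r,\rho)\ge c_0$.

After rescaling at $B_\rho(x_0)$, Lemma 2.3 therefore applies, and $E^M=\emptyset$ for $M=\rho^ac_0$. Put $\eta_n=A_n\|u_n\|_{L^q(B_R(x_0))}$. Since $A_n\eta_n$ is bounded, part (c) gives

$$S_n\le CA_n^\gamma\eta_n^q\le C\eta_n^{q-\gamma}.$$

As $q-\gamma>1$, the assertions follow from Corollary 2.1, Theorem A(i) and Lemma 2.3(a). ∎

Next we compare a tame sequence with the nearest bubble, in the spirit of Chen and Lin [7].

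**Lemma 3.3** *Consider a tame sequence with $D=\mathbb R^N$, $D_n\supset B_{2R_n}$ and $R_n\to\infty$, so that $Y=U_{\xi,\lambda}$. Suppose that $R_n^{-2a}\le\tau_n\to0$ and that $A_n\|u_n\|_{L^q(K)}=O(\tau_n)$ for every compact $K$.*

*(a) If $A_n\to\infty$, then $[y_n]_{B_{R_n}}\le C_YR_n^{-2a}+o(\tau_n)$, where $C_Y$ is a locally bounded function of $(\xi,\lambda)$.*

*(b) If $R_n^{-2a}=o(\tau_n)$ and $y_n\ge\beta\tau_n$ in $B_{2R_n}$, with $\beta>0$, then*

$$\liminf\ \tau_n^{-q}\int_{B_\lambda(\xi)}u_n^q\ \ge\ \kappa m\beta^q\lambda^a.$$

**Proof:** Constants in this proof are locally bounded in $(\xi,\lambda)$. Let $\rho_0$ be large. Choose $U_n$ to minimize $\|y_n-U_{\xi',\lambda'}\|_{L^1(B_{\rho_0})}$ over $|\xi'-\xi|\le1$ and $\frac\lambda2\le\lambda'\le2\lambda$. Call the minimum $d_n$. Then $d_n\to0$, and the parameters of $U_n$ tend to $(\xi,\lambda)$.

Put $w_n=y_n-U_n$ and $P_n=pU_n^{p-1}\le C(1+|x|)^{-4}$. For every $\eta>0$,

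$$-\Delta w_n=P_nw_n+u_n+\mathcal N_n,\qquad0\le\mathcal N_n\le\eta|w_n|+C_\eta|w_n|^p.\tag{3.3}$$

The negative part $w_n^-\le U_n$ is bounded. Let $M_n$ be its supremum on $B_{2R_n}$, and put $\psi_n=I(P_nw_n^-1_{B_{2R_n}})$. Then $w_n+\psi_n$ is superharmonic in $B_{2R_n}$. Since $U_n\le CR_n^{-2a}$ outside $B_{R_n}$, the minimum principle gives

$$w_n+\psi_n\ge\inf_{B_{2R_n}}y_n-CR_n^{-2a}\quad\text{in }B_{2R_n}.\tag{3.4}$$

Split the integral defining $\psi_n(x)$ into the regions $|z|>\rho_0$, $|z-x|<1/\rho_0$, and the rest. This gives $\psi_n\le C\rho_0^{-2}M_n+C\rho_0^{2a}d_n$. Fix $\rho_0$ with $C\rho_0^{-2}\le\frac12$. Then (3.4) gives $M_n\le C(d_n+R_n^{-2a})$.

The means of the nonnegative superharmonic function $w_n+\psi_n+CR_n^{-2a}$ decrease with the radius. Therefore

$$[|w_n|]_{B_\rho}\le C(d_n+R_n^{-2a}),\qquad1\le\rho\le R_n.\tag{3.5}$$

We claim that $d_n=O(\tau_n)$, and that $d_n=o(\tau_n)$ if $A_n\to\infty$. If either claim fails, then along a subsequence $\tau_n=O(d_n)$ and $u_n/d_n\to0$ in $L^q_{loc}$. By (3.5) and Lemma 3.2, $\mathcal N_n/d_n\to0$ in $L^1_{loc}$. So a subsequence of $w_n/d_n$ converges in $L^1_{loc}$ to a solution $w$ of $-\Delta w=pY^{p-1}w$ with $\sup_{\rho\ge1}[|w|]_{B_\rho}<\infty$.

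By Lemma 3.1(b), $w$ is a derivative of $U_{\xi,\lambda}$ in some direction of the parameters. Moving the parameters of $U_n$ by $d_n$ times this direction gives a bubble at distance $o(d_n)$ from $y_n$ in $L^1(B_{\rho_0})$. This contradicts minimality and proves the claim. Part (a) now follows from (3.5).

For (b), the same argument gives subsequential limits $w_n/\tau_n\to w$ in $L^1_{loc}$ and $u_n/\tau_n\rightharpoonup g$ in $L^q_{loc}$, with $-\Delta w=pY^{p-1}w+g$. By (3.4),

$$w\ge\beta-CI\big((1+|x|)^{-4}\big),$$

and the last term vanishes at infinity. Apply Lemma 3.1(a) to $w(\xi+\lambda\,\cdot)$ and $\lambda^2g(\xi+\lambda\,\cdot)$. This gives $\int_{B_\lambda(\xi)}g^q\ge\kappa m\beta^q\lambda^a$, and (b) follows by weak lower semicontinuity. ∎

**Theorem 3.1** *There is $A=A(N)\ge1$ such that every pair satisfies (2.6).*

**Proof:** It suffices to consider pairs in a ball $D$ with $y\in H^1(D)$ and $u\in L^q(D)$. For such a pair the heavy radii are bounded below. So by (2.1) there is a finite least constant in (2.6). Suppose that these constants $A_n$ tend to infinity along a sequence of pairs.

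Let $C_1=C_1(N)$ be large. Call a heavy triple *bad* if

$$[y_n]_{B_R(x)}\ge C_1r^aR^{-2a}+\tfrac12A_nW_n(x,r,2R),\qquad r^aA_n^2W_n(x,r,2R)\le4C_*^2.\tag{3.6}$$

Bad triples exist for large $n$. Indeed, some heavy triple violates (2.6) with the constant $A_n/2$. By (2.1), it satisfies $A_n(r/R)^a\le2C_*$ and $A_nW_n\le2C_*R^{-a}$, and (3.6) follows.

Choose a bad triple whose $r$ is less than twice the infimum over all bad triples, and rescale it to $(0,1,R_n)$. Badness is invariant under rescaling, so no bad triple now has $r\le\frac12$. Along a subsequence, $R_n\to R_\infty\in[1,\infty]$ and $y_n\to Y$ in $L^1_{loc}(B_{2R_\infty})$. Since $B_1$ is heavy, (2.1) gives $Y\not\equiv0$.

We show that the sequence is tame. The second inequality in (3.6) gives $\|u_n\|_{L^q(K)}\le C_KA_n^{-2}$, which implies (T1).

For (T2), fix $K$ and $c$. Choose a small $R'>0$ and $c_0>0$ with $[y_n]_{B_{R'}(x)}\ge c_0$ for $x\in K$ and large $n$. Suppose $B_r(x)$ is heavy, with $x\in K$, $r\le r_*$ and $A_nr^a>c$. Then $W_n(x,r,2R')\le Cr^{-a/q}A_n^{-2}$, so

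$$A_nW_n(x,r,2R')\le Cc^{-1/q}A_n^{1/q-1}\to0,\qquad r^aA_n^2W_n(x,r,2R')\le Cr_*^{a/p}.$$

If $r_*\le\min(\frac12,R')$ is small enough, independently of $n$, then $(x,r,R')$ is bad for large $n$. This is impossible, so (T2) holds.

*Case $R_\infty<\infty$.* By Lemma 3.2, $Y$ is a classical solution in $B_{2R_\infty}$ with

$$\int_{B_1}Y^p\ge\epsilon,\qquad[Y]_{B_{R_\infty}}\ge C_1R_\infty^{-2a}.$$

By (2.1), $R_\infty^a\ge C_1/C_*$, so we may assume $R_\infty\ge2$. The weak Harnack inequality gives $Y\ge c(N)C_1R_\infty^{-2a}$ on $B_{4R_\infty/3}$. Theorem A(iii), with $R=\frac23R_\infty$, then gives $\epsilon^{1/p}C_1\le C(N)$. This is false for large $C_1$.

*Case $R_\infty=\infty$.* Apply Lemma 3.3(a) with $\tau_n=R_n^{-2a}+A_nW_n(0,1,2R_n)$. The bubbles with $\int_{B_1}Y^p\ge\epsilon$ have parameters in a compact set, so $C_Y\le C_2(N)$. If $C_1\ge C_2+1$, then (3.6) gives $\frac12\tau_n\le o(\tau_n)$. This is again a contradiction. ∎

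## 4 THE COST OF THE DEFECT MEASURE

From now on $A$ is the constant of Theorem 3.1. With $A_n=A$, condition (T2) is automatic.

**Theorem 4.1** *Let $(y_n,u_n)$ be pairs in a connected open set $D$. Suppose that $y_n\to y$ in $L^1_{loc}(D)$ and $u_n\rightharpoonup u$ in $L^s_{loc}(D)$, where $q\le s<\infty$. Then $\mu=-\Delta y-y^p-u$ is a nonnegative measure, and the following hold.*

*(i) For every open $O\subset D$,*

$$\liminf\int_Ou_n^q\ge\int_Ou^q+\kappa\int_Oy^q\,d\mu.$$

*(ii) If $s>q$, then $\mu=0$ and $y_n\to y$ in $L^p_{loc}(D)$.*

*(iii) If $s\ge N/2$, then in addition $y\in H^1_{loc}(D)$.*

**Proof:** The equation gives $y_n^p\rightharpoonup y^p+\mu$ as measures, and Fatou's lemma gives $\mu\ge0$. If $y\equiv0$, then $u=\mu=0$ and all the assertions hold. So assume $y>0$.

Fix $\beta,\delta>0$ and a compact set $K\subset\{y>\beta\}$. Choose an open set $O\supset K$ and $R>0$ such that the $10R$-neighborhood of $O$ is relatively compact in $\{y>\beta\}$. On this neighborhood $y_n>\beta$ for large $n$.

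*Step 1: the defect comes from points of concentration.* For $\Lambda\ge49$ and $\rho\le R/50$, put

$$X_n(\rho)=\{x\in O:\Theta_n(x,r)\le\epsilon\Lambda^{-q}\text{ for all }r\le7\rho\}.$$

Cover $O$ by balls $B_\rho(z)$, $z\in O$, such that the balls $B_{50\rho}(z)$ have bounded overlap. If $B_\rho(z)$ meets $X_n(\rho)$, then $B_{2\rho}(z)$ is not heavy. So we may rescale and apply Lemma 2.3(b), together with (c) for $M=1$.

In the original variables, the integral of $y_n^p$ over the part of $X_n(\rho)\cap B_\rho(z)$ where $y_n$ exceeds the corresponding function $w_0$ is at most

$$C\Lambda^{\gamma-1}\int_{B_{50\rho}(z)}(y_n^p+\rho^{aq}u_n^q).$$

Sum over $z$ and use the $L^t$ bound for $w_0$. For every $k>0$ we obtain

$$\int_{X_n(\rho)\cap\{y_n>k\}}y_n^p\le C\Lambda^{\gamma-1}+C_\rho k^{p-t},$$

where $C$ does not depend on $n$, $\rho$ or $\Lambda$.

On the other hand, $\min(y_n,k)^p\to\min(y,k)^p$ in $L^1(O)$. Hence $\liminf\int_{O\cap\{y_n>k\}}y_n^p\ge\mu(K)$. Fix $\Lambda$ with $C\Lambda^{\gamma-1}\le\delta$ and let $k\to\infty$. Then

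$$\liminf\int_{O\setminus X_n(\rho)}y_n^p\ge\mu(K)-\delta .$$

This holds for each fixed $\rho$, and therefore also along some sequence $\rho_n\to0$. By (2.2), for a large constant $b$ the sets

$$\Sigma_n=\{x\in O\setminus X_n(\rho_n):W_n(x,0,R)\le b\}$$

satisfy

$$\liminf\int_{\Sigma_n}y_n^p\ge\mu(K)-2\delta.\tag{4.1}$$

*Step 2: each point of $\Sigma_n$ belongs to a bubble.* The bubbles with $\int_{B_1}U_{\xi,\lambda}^p\ge\epsilon\Lambda^{-q}$ have parameters in a compact set. Choose $M\ge1$ such that $|\xi|<M\lambda$ and $\lambda\le M$ on this set.

We claim that for large $n$, every $x\in\Sigma_n$ lies in $MB$ for some ball $B$ of radius $r_B\le7M\rho_n$ with

$$\int_Bu_n^q\ge(1-\delta)\kappa\beta^q\,m\,r_B^a,\qquad\int_{5MB}y_n^p\le m\,r_B^a.\tag{4.2}$$

Suppose that this fails at points $x_n$ along a subsequence. Choose $r_n\le7\rho_n$ with $\Theta_n(x_n,r_n)>\epsilon\Lambda^{-q}$, and rescale at $B_{r_n}(x_n)$. The rescaled controls are $O(r_n^a)$ in $L^q_{loc}$. The rescaled states are at least $\beta r_n^a$ on $B_{R/r_n}$, and by (2.1) their limits are nonzero.

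So a subsequence is tame and converges in $L^p_{loc}$ to a bubble $U_{\xi,\lambda}$ in the above compact set. Take $B=B_{\lambda r_n}(x_n+r_n\xi)$. Lemma 3.3(b), with $\tau_n=r_n^a$ and $2R_n=R/r_n$, gives the first inequality in (4.2). The $L^p_{loc}$ convergence gives the second. This contradiction proves the claim.

*Step 3: summation.* By Vitali's lemma, select such balls $B$ so that the $MB$ are disjoint and the $5MB$ cover $\Sigma_n$. Let $J_n$ be the union of the selected balls $B$. By (4.1) and (4.2),

$$\liminf\int_{J_n}u_n^q\ge(1-\delta)\kappa\beta^q(\mu(K)-2\delta).\tag{4.3}$$

We may take $\delta<1$. Then $\sum r_B^a$ is bounded by (4.2), and so $|J_n|\to0$.

Pass to a subsequence with $u_n^q\rightharpoonup\nu$ as measures. The sets $J_n$ lie within distance $o(1)$ of $O$, and $u_n1_{O\setminus J_n}\rightharpoonup u1_O$ in $L^q$. Thus

$$\nu(\bar O)\ge\int_Ou^q+(1-\delta)\kappa\beta^q(\mu(K)-2\delta).$$

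Let $\delta\to0$ and shrink $\bar O$ to $K$. We get $\nu(K)\ge\int_Ku^q+\kappa\beta^q\mu(K)$. By inner regularity this holds for all Borel subsets of $\{y>\beta\}$. Partitioning $D$ according to the values of $y$ gives $\nu\ge u^q+\kappa y^q\mu$. This holds for every subsequential limit $\nu$, which proves (i).

If $s>q$, then $\int_{J_n}u_n^q\to0$, so (4.3) gives $\mu(K)=0$. Hence $\mu=0$. The local $L^p$ norms of $y_n$ then converge to those of $y$, and (ii) follows.

*Step 4: finite energy.* Let $s\ge N/2$ and $x_0\in D$. Along a subsequence, $u_n^q\rightharpoonup\tilde u^q$ in $L^{N/(2q)}_{loc}$. Let $\tilde W$ be defined from $\tilde u$. By Hölder's inequality, $\tilde W(x,0,2R)\le C\|\tilde u\|_{L^{N/2}(B_{2R}(x))}$. So we can choose $\beta>0$, then $R$, and then $\rho\le R/50$, such that for large $n$

$$y_n\ge\beta\ \text{ on }B_{3R}(x_0),\qquad A\tilde W(\cdot,0,2R)\le\tfrac\beta4\ \text{ on }B_R(x_0),\qquad A(2\rho)^aR^{-2a}\le\tfrac\beta4.$$

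By Theorem 3.1, a heavy ball with $x\in B_R(x_0)$ and $r\le2\rho$ satisfies $AW_n(x,r,2R)\ge\frac34\beta$. But $W_n(x,r,2R)\to\tilde W(x,r,2R)$ uniformly when $r$ is bounded below. So the radii of these heavy balls tend to zero uniformly.

After rescaling at $B_\rho(x_0)$, Lemma 2.3 applies. Moreover $|\bigcup B^i|\to0$, because $\sum r_i^a$ is bounded. By (ii), the integral of $y_n^p$ over this union tends to zero. Letting $n\to\infty$ and then $M\to\infty$ in Lemma 2.3(c) gives $S_n\to0$. Corollary 2.1 now proves (iii). ∎

## 5 OPTIMAL PAIRS AND THE RELAXED COST

Sharpness comes from a local variation, which replaces part of the control in a small ball by a bubble of the same mass.

**Lemma 5.1** *Let $(y,g)$ be a pair with $g$ continuous near $x_0$. Let $0<\varrho<g(x_0)$ and $\eta>0$. For small $d$, put $B=B_d(x_0)$ and define $\lambda$ by $m\lambda^a=\varrho|B|$. Then there is a pair $(y^d,u^d)$, equal to $(y,g)$ outside $B$, with the following properties as $d\to0$.*

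*(a) In $B$, $y^d=y+U_{x_0,\lambda}+z^d$, where $z^d$ is uniformly bounded and $[|z^d|]_B\to0$. Moreover $[|y^d-y|]_B\to0$.*

*(b) $\limsup\,[(u^d)^q]_B\le(g(x_0)-\varrho)^q+(\kappa+\eta)\,y(x_0)^q\varrho$.*

*(c) If $1<s<q$, then $[(u^d)^s]_B\to(g(x_0)-\varrho)^s$. If $1<s<N/2$, then $\int_B(u^d)^s\to0$.*

**Proof:** Take $x_0=0$, and write $b=y(0)>0$ and $U_\lambda=U_{0,\lambda}$. Fix $\theta$ with $N/q<\theta<\min(4,N)$. Put

$$k=c\,(Z^+)^{p-1}+c'(1+|x|^2)^{-\theta/2},$$

where $c'>0$ is small and $c>0$ is determined by $\int kZ=am$. By (3.1), we can arrange that $\int k^q\le(\kappa+\eta)m$.

Let $w$ be the regular radial solution of $-\Delta w=pU^{p-1}w+k$ with $w(0)=0$. Since $\int_{B_\rho}kZ=am+O(\rho^{2-\theta})$, formula (3.2) gives $w=1+O(|x|^{2-\theta})$. The equation then gives $|\nabla w|=O(|x|^{1-\theta})$.

Put $w_\lambda=w(\cdot/\lambda)$ and $k_\lambda=\lambda^{-2}k(\cdot/\lambda)$. Since $\lambda$ is a constant multiple of $d^{N/a}$ and $\theta>N/q$, we have

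$$\lambda^{\theta-2}d^{-\theta}\to0.\tag{5.1}$$

Let $\varrho'=[U_\lambda^p]_B=\varrho+o(1)$, and define in $B$

$$v=U_\lambda-U_\lambda|_{\partial B}-\frac{\varrho'}{2N}(d^2-|x|^2)=U_\lambda+O(d^2).$$

Both $v$ and $\nabla v$ vanish on $\partial B$, and we extend $v$ by zero. Let $\zeta$ be a standard cutoff supported in $B$ and equal to $1$ on $\frac12B$. Set

$$y^d=y+v+b\zeta(w_\lambda-1),\qquad u^d=-\Delta y^d-(y^d)^p.$$

Property (a) follows, since $[U_\lambda]_B=O(d^2)$. Uniformly in $B$ we have $y^d=U_\lambda+bw_\lambda+o(1)$. This is positive, because $w_\lambda\ge\frac12$ outside a ball $B_{C\lambda}$, and $U_\lambda\to\infty$ inside it.

By (5.1), the cutoff errors are $o(1)$. So in $B$

$$u^d=g-\varrho+bk_\lambda+\mathcal E+o(1),\qquad\mathcal E=y^p+U_\lambda^p+pU_\lambda^{p-1}bw_\lambda-(y^d)^p.$$

Fix a small $\delta>0$ and consider three regions.

- Where $U_\lambda\le\delta$, we have $w_\lambda=1+o(1)$. Hence $|\mathcal E|\le C\delta^{\min(1,p-1)}+o(1)$.
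- Where $|x|\le\lambda/\delta$, Taylor's formula gives $\mathcal E=o(U_\lambda^{p-1})=o(k_\lambda)$.
- Elsewhere, $\lambda/\delta\le|x|\le C_\delta\sqrt\lambda$, so $k_\lambda\to\infty$. Hence $|\mathcal E|\le C(1+U_\lambda^{p-1})\le(o(1)+C\delta^{4-\theta})k_\lambda$.

Since $\delta$ is arbitrary, we conclude that uniformly in $B$

$$u^d=g(0)-\varrho+o(1)+(b+o(1))k_\lambda>0.$$

By (5.1), $k_\lambda\to0$ uniformly outside $\delta B$ for each $\delta>0$. Also $[k_\lambda^q]_B\le(\kappa+\eta)\varrho$. Hölder's inequality therefore gives $[k_\lambda^r]_B\to0$ for $0<r<q$. This proves (b) and the first part of (c). The second part follows because $\int k_\lambda^s=\lambda^{N-2s}\int k^s$ for $s\ge q$. ∎

**Theorem 5.1** *Let $\bar\omega\subset\Omega$.*

*(i) If $N/2\le s<\infty$, (H) holds, and some admissible pair has finite cost, then (P) has an optimal pair.*

*(ii) If $1<s<N/2$, there are $\hat y\in L^2(\Omega)$ and $\hat u\in L^s(\Omega)$ such that $\|y-\hat y\|_2^2+\|u-\hat u\|_s^s$ has no minimum over the feasible pairs. This cost satisfies (H).*

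**Proof:** (i) A minimizing sequence has a subsequence with $u_n\rightharpoonup u$ in $L^s$ and $y_n\to y$ in $L^1_{loc}$. By Theorem 4.1, $y_n\to y$ in $L^p_{loc}$, $y\in H^1_{loc}$, and $-\Delta y=y^p+u$.

In a fixed neighborhood of $\partial\Omega$, $y_n$ is a classical solution of $-\Delta y_n=y_n^p$ that vanishes on $\partial\Omega$. We use the boundary estimate of [10] (see also [14]). It is proved by Kelvin transforms and moving planes within such a neighborhood, and it gives

$$\sup_{\operatorname{dist}(x,\partial\Omega)<\delta}y_n\le C\int_Ky_n,$$

where $\delta>0$, $C$ and the compact set $K\subset\Omega$ depend only on $\Omega$ and $\omega$.

The right side is bounded by (2.1). So $y_n\to y$ in $C^1$ near $\partial\Omega$. Hence $y\in H_0^1(\Omega)$ and $y_n\to y$ in $L^p(\Omega)$. The limit pair is admissible, and it is optimal by (H).

(ii) Take a small $g\in C_c^\infty(\omega)$ with $g\ge0$ and $g\not\equiv0$, and let $y$ be the minimal solution [22]. Apply Lemma 5.1 in infinitely many disjoint balls in $\{g>0\}$. Choose the $j$-th ball so small that the pair changes by at most $2^{-j}$ in $L^2\times L^s$, and that the integral of $(y^d)^{2^*}$ over the ball exceeds $\frac12\int U^{2^*}$.

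The pairs obtained after finitely many steps are feasible. They converge in $L^2\times L^s$ to some $(\hat y,\hat u)$ with $\hat y\notin L^{2^*}$. So the infimum is zero and is not attained. The tracking term is lower semicontinuous on $L^p$ by Fatou's lemma. ∎

Now let $\omega\subset\Omega$ be any nonempty open set, possibly $\Omega$ itself. The relaxed cost of a state $y$ is

$$\mathcal C_s(y)=\inf\Big\{\liminf\int_\Omega u_n^s:\ (y_n,u_n)\text{ feasible},\ y_n\to y\text{ in }L^1(\Omega)\Big\}.$$

Put

$$\Phi(y,g)=\min_{0\le\varrho\le g}\big\{(g-\varrho)^q+\kappa y^q\varrho\big\}.$$

The minimum is attained at $\varrho=(g-(\kappa/q)^{p-1}y^p)_+$. For $N=6$ we have $p=q=2$, $\kappa=80$ and $\Phi=g^2-(g-40y^2)_+^2$.

**Theorem 5.2** *Let $(y,g)$ be feasible, with $g$ bounded and continuous in $\omega$. Then*

$$\mathcal C_s(y)=\begin{cases}\int_\Omega g^s,&q<s<\infty,\\[2pt] \int_\Omega\Phi(y,g),&s=q,\\[2pt] 0,&1<s<q.\end{cases}$$

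**Proof:** Let $s\ge q$, and consider an approximating sequence with $u_n\rightharpoonup u$ in $L^s$. Then $\mu=g-u$, so $\mu$ has a density between $0$ and $g$. The lower bounds follow from Theorem 4.1. For $s>q$, the constant sequence gives equality.

Let $s=q$, and let $\varrho(x)$ be the minimizer in $\Phi(y(x),g(x))$. It is continuous in $\omega$, and $\varrho<g$ on the open set $\{\varrho>0\}$. Fix $\eta\in(0,1)$. By Lemma 5.1, every point of this set is the center of arbitrarily small balls $B$ in which the pair can be modified so that

$$\int_B|y^d-y|\le\eta|B|,\qquad\int_B(u^d)^q\le\int_B(\Phi(y,g)+\eta).$$

By Vitali's covering theorem, finitely many disjoint such balls cover $\{\varrho>0\}$ up to measure $\eta$. Make all these modifications. Since $g^q=\Phi(y,g)$ where $\varrho=0$, letting $\eta\to0$ gives the upper bound.

For $s<q$, argue in the same way with $\varrho=(1-\eta)g$ and Lemma 5.1(c). ∎

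For a small nonzero continuous control $g$, the minimal solution is $O(\|g\|_\infty)$, so $\Phi(y,g)<g^q$ on a nonempty open set. Theorem 5.2 therefore shows that $\kappa$ cannot be increased in Theorem 4.1(i), and that Theorem 4.1(ii) fails for every $s\le q$.

We finish with pointwise necessary conditions which involve no adjoint state.

**Corollary 5.1** *Let $Q=L^p(\Omega)$, and let $(y^*,u^*)$ be an optimal pair with $u^*$ bounded and continuous in $\omega$.*

*(i) Let $L=G(y)+\int u^s$, with $G$ finite and continuous on $L^1(\Omega)$. If $s=q$, then $u^*\le(\kappa/q)^{p-1}(y^*)^p$. If $1<s<q$, then $u^*=0$.*

*(ii) Let $N=6$ and $L=\|y-\hat y\|_2^2+\alpha\|u\|_2^2$, with $\hat y\in L^\infty(\Omega)$ and $\alpha>0$. Then*

$$u^*\le40\,(y^*)^2+\frac1{2\alpha}.$$

**Proof:** In (i), optimality gives $\mathcal C_s(y^*)=\int(u^*)^s$, and Theorem 5.2 applies.

For (ii), use Lemma 5.1 at a point $x_0\in\omega$ with $0<\varrho<u^*(x_0)$. Since $p=2$, part (a) shows that the tracking term changes by $(\varrho+o(1))|B|$. Optimality and part (b) give, at $x_0$,

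$$0\le\varrho+\alpha\big((u^*-\varrho)^2-(u^*)^2+80\,(y^*)^2\varrho\big).$$

Divide by $\varrho$ and let $\varrho\to0$. ∎
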